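# Nearly optimal approximation schemes for soft rectangle packing with guillotine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectangle is to be divided by two-stage guillotine cuts into $n$ rectangles of prescribed areas. Bui, Vidal and Hà proved that minimizing the largest perimeter or the largest aspect ratio is NP-hard, and asked whether these problems are strongly NP-hard. We show that both are, even in a square region, and we determine how well they can be approximated. Each admits a deterministic $(1+\varepsilon)$-approximation using $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\,n\log^2 N$ arithmetic operations, where $N$ is the input length. Under the Exponential Time Hypothesis, the exponent is optimal up to a factor $(1/\varepsilon)^{o(1)}$. We also show that the known $O(n\log n)$ algorithm for the sum of the perimeters is optimal among algebraic computation trees.

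**Keywords.** Soft rectangle packing, guillotine constraints, approximation schemes, strong NP-hardness, Exponential Time Hypothesis.

## 1 Introduction

An instance of the problems studied here consists of a region of length $L_1$ and height $L_2$, and positive areas $a_1,\dots,a_n$ adding up to $L_1L_2$. Horizontal cuts divide the region into *layers*, and vertical cuts divide the layers into rectangles of the required areas. A solution is thus a partition $\{S_1,\dots,S_m\}$ of $\{1,\dots,n\}$, where $m$ is free. Layer $S_k$ has height $h_k=\sum_{i\in S_k}a_i/L_1$, and a rectangle $i\in S_k$ has length $a_i/h_k$. Following Bui et al. (2018), we minimize one of three objectives:

$$
\begin{aligned}
\text{Col-Peri-Sum:}\quad &\Phi_1=2\sum_k\sum_{i\in S_k}\left(h_k+a_i/h_k\right),\\
\text{Col-Peri-Max:}\quad &\Phi_2=2\max_k\max_{i\in S_k}\left(h_k+a_i/h_k\right),\\
\text{Col-Aspect-Ratio:}\quad &\Phi_3=\max_k\max_{i\in S_k}\max\left(a_i/h_k^2,\;h_k^2/a_i\right).
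\end{aligned}
$$

Bui et al. solved the first problem in $O(n\log n)$ time and reduced 2-Partition to the other two. Their reductions leave open whether pseudo-polynomial algorithms or approximation schemes exist. This paper settles both questions. The results are summarized below, where $N$ is the binary length of the rational input and logarithms are in base 2.

| Problem | Bui et al. (2018) | This paper |
|---|---|---|
| Col-Peri-Max and Col-Aspect-Ratio, exact | NP-hard | Strongly NP-hard, even if $L_1=L_2$ (Theorems 2 and 3) |
| The same problems, within $1+\varepsilon$ | Not addressed | $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}n\log^2N$ operations (Theorem 1) |
| The same problems, limits of approximation | Not addressed | No fully polynomial scheme unless P = NP, and no $2^{O((1/\varepsilon)^{c})}N^{O(1)}$ scheme with $c<1$ under the Exponential Time Hypothesis (Theorems 2–4) |
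| Col-Peri-Sum | $O(n\log n)$ | $\Omega(n\log n)$ for algebraic computation trees (Theorem 5) |

The approximation schemes make no assumption on the shape of the region, the spread of the areas, or the optimal value.

## 2 Applications and related work

**Soft rectangle packing.** Layered partitions describe data layouts for matrix multiplication on heterogeneous processors (Beaumont et al. 2002) and the division of fields in the Vietnamese land reform (Bui et al. 2018). Beaumont et al. used them in a $2/\sqrt3$-approximation for the largest perimeter in a square region. We know of no earlier approximation scheme for Col-Peri-Max, and of no constant-factor approximation for Col-Aspect-Ratio.

More is known when the two-stage constraint is dropped. Nagamochi and Abe (2007) obtained the ratios $1.25$ for the sum of the perimeters and $2/\sqrt3$ for the largest perimeter. Mohammadi and Behroozi (2023) obtained $1.203$ for the sum. De Berg et al. (2014) proved that it is strongly NP-hard to decide whether aspect ratio 1 can be attained. Their result does not transfer to our setting, where aspect ratio 1 is easy to recognize because each layer must consist of equal squares.

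**Scheduling on identical machines.** Layers resemble machines, with heights as loads. From scheduling we borrow the relaxed decision procedures of Hochbaum and Shmoys (1987) and the use of configuration integer programs (see Alon et al. 1998). We solve these programs with the algorithm of Jansen and Rohwedder (2019). Our lower bound follows the approach of Chen et al. (2018) to makespan minimization.

Scheduling schemes do not apply directly. Each rectangle bounds the height of its layer from both sides, and the number of layers is free. In Col-Aspect-Ratio, the heights may also span arbitrarily many orders of magnitude, and each must be accurate in relative terms. Lemma 4 deals with this difficulty by confining the combinatorial choices to a range of heights of ratio $O(1/\varepsilon^2)$.

## 3 COL-PERI-MAX and COL-ASPECT-RATIO admit near-linear approximation schemes

In this section we scale the instance so that $L_1=1$, and sort it so that $a_1\le\dots\le a_n$, with $n\ge2$. The height of a layer then equals its area. The accuracy parameter $\delta$ is the inverse of an integer and is smaller than a suitable absolute constant. We write $F(\delta)$ for $2^{O(\delta^{-1}\log^2(1/\delta))}$.

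Running times count arithmetic operations and comparisons on rationals of length polynomial in $N$ and $1/\delta$. The only irrational numbers that occur are roots of rational quadratics. These are only compared, which can be done exactly by squaring.

For items with sizes $x_i$, we call $x(S)=\sum_{i\in S}x_i$ the *load* of $S$. Two elementary operations will be used repeatedly.

**Lemma 1.** The following can be done in linear time.

- *Grouping.* Objects of size less than $b$ can be divided into groups with loads in $[b,2b)$ and a possibly empty remainder of load less than $b$.
- *Sweeping.* Lay out items as consecutive half-open intervals starting at 0. In the same way, lay out intervals $I_1,\dots,I_m$ of lengths $q_1,\dots,q_m\ge0$, whose sum is at most the total size. Assign an item to $k$ if its left end lies in $I_k$. Then $k$ receives consecutive items, all meeting $I_k$. Their load differs from $q_k$ by at most the largest size of an item meeting $I_k$, and is zero if $q_k=0$. If $\sum_kq_k$ equals the total size, every item is assigned.

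*Proof.* For grouping, close a group as soon as its load reaches $b$. For sweeping, the items assigned to $k$ cover $I_k$ except for part of one item on the left, and extend beyond $I_k$ by at most part of one item on the right. ∎

### 3.1 Packing with monotone windows

**Definition 1** (*Window instance*). Let $0<\alpha\le\beta\le\alpha\delta^{-3}$. A window instance has items of sizes $0<x_1\le\dots\le x_n\le\beta$. Item $i$ has a possibly empty window $[\ell_i,u_i]$, with $\ell_i\ge\alpha$ and $u_i\le\beta$. Each of the sequences $(\ell_i)$ and $(u_i)$ is monotone, in either direction. The items of a given, possibly empty, suffix are *optional*, and the others are *mandatory*.

**Definition 2** (*Packing*). A packing of a set $J$ of items is a family of disjoint nonempty subsets of $J$, called layers, that covers the mandatory items of $J$. It is *$\lambda$-feasible* if $\ell_i/\lambda\le x(S)\le\lambda u_i$ for each layer $S$ and each $i\in S$.

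We use the following result of Jansen and Rohwedder (2019, Theorem 10). Let $A$ be an integer matrix with $R$ rows, distinct columns, and entries of absolute value at most $\Delta\ge2$. A nonnegative integer solution of $Ay=b$ can be found, if one exists, in time $O(\sqrt R\Delta)^R\log\Delta\,\log(\Delta+\|b\|_\infty)$.

**Lemma 2.** Given a window instance and a set $\mathcal T\subseteq\{0,\dots,n\}$, one can do one of the following in time $F(\delta)\,n\log n$:

- find some $t\in\mathcal T$ and a $(1+\delta)^4$-feasible packing of $\{t+1,\dots,n\}$; or
- conclude correctly that no such suffix has a 1-feasible packing.

*Proof.* **Classes.** Let $g=\delta^4\alpha$, and let $D$ be the least integer with $g(1+\delta)^D\ge\beta$. The points $g(1+\delta)^j$, $0\le j\le D$, cut the real line into $D+2$ cells. Each of these points belongs to the cell on its left. If two numbers share a cell and one of them lies in $(g,\beta]$, they differ by a factor of at most $1+\delta$.

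Put two items in the same class if their sizes share a cell, their lower bounds share a cell, their upper bounds share a cell, and they are both optional or both mandatory. By monotonicity, the classes are intervals of indices, and their number is
$$M\le3(D+1)+2=O(\delta^{-1}\log(1/\delta)).$$
For small $\delta$ we therefore have
$$Mg\le\delta^2\alpha/4.\tag{1}$$

A class $c$ is *fine* if its sizes are at most $g$, and we then set $s_c=g$. Otherwise it is *coarse*, and $s_c$ is its smallest size. Let $\ell^c$ be the smallest lower bound in the class, and $u^c$ the largest upper bound.

**Configurations.** For $v\in\mathbb Z_{\ge0}^M$, let $\mu(v)=\sum_cs_cv_c$. A nonzero vector $v$ is a *configuration* if some number $h$ satisfies
$$\frac h{1+\delta}\le\mu(v)\le(1+\delta)h,\qquad \ell^c\le h\le u^c\ \text{ whenever }v_c>0.\tag{2}$$
Such an $h$ lies in $[\alpha,\beta]$, so the entries of $v$ are at most $\Delta=2\delta^{-7}$. All configurations can thus be listed in time $F(\delta)$.

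Fix $t\in\mathcal T$. Let $n_c$ and $W_c$ be the number and the total size of the items of class $c$ with index greater than $t$. Introduce a nonnegative integer variable $y_v$ for each configuration, and impose

$$
\begin{aligned}
\textstyle\sum_v v_cy_v&\le n_c &&\text{for coarse }c,\text{ with equality if }c\text{ is mandatory},\\
\textstyle\sum_v\max(v_c-1,0)\,y_v&\le\lfloor W_c/g\rfloor&&\text{for fine }c,\\
\textstyle\sum_v v_cy_v&\ge\lceil W_c/g\rceil&&\text{for fine mandatory }c.
\end{aligned}\tag{3}
$$

**A 1-feasible packing gives a solution of (3).** For a layer $S$, let $v_c=|S\cap c|$ if $c$ is coarse, and $v_c=\lceil x(S\cap c)/g\rceil$ if $c$ is fine. With $h=x(S)\ge\alpha$, we have
$$h/(1+\delta)\le\mu(v)\le h+Mg\le(1+\delta)h.$$
Hence $v$ is a configuration. Let $y_v$ count the layers with vector $v$. For fine classes, $g\max(v_c-1,0)\le x(S\cap c)\le gv_c$. Summing over the layers gives (3).

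**A solution of (3) gives a $(1+\delta)^4$-feasible packing.** Open $y_v$ layers for each $v$, and give each of them $v_c$ items of every coarse class $c$. For a fine class $c$, give each layer a real quota between $g\max(v_c-1,0)$ and $gv_c$. By (3), the quotas can be chosen with sum $\min(W_c,\,g\sum_vv_cy_v)$, which equals $W_c$ if $c$ is mandatory. Distribute the items of the class by sweeping.

All mandatory items are now covered, and a layer receives items of class $c$ only if $v_c>0$. Consider a layer $S$ with configuration $v$, and let $h$ be as in (2). By Lemma 1 and (1),
$$\frac h{(1+\delta)^2}\le\mu(v)-2Mg\le x(S)\le(1+\delta)\mu(v)+Mg\le(1+\delta)^3h.$$
If $v_c>0$, then $\ell^c$ and $u^c$ lie in $[\alpha,\beta]$. Every $i\in S$ therefore has $\ell_i\le(1+\delta)h$ and $u_i\ge h/(1+\delta)$, which proves feasibility.

**Running time.** Only the right-hand sides of (3) depend on $t$. They are at most $n$ and can be computed from prefix sums. With slack variables, (3) has at most $2M$ equations, so each $t$ takes time $F(\delta)\log n$.

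A packing is constructed only once. Since $\mu(v)>Mg$, every configuration has a positive coarse entry or a fine entry of at least 2. The first two lines of (3) thus allow at most $n$ layers, and the construction takes $O(Mn)$ time. ∎

### 3.2 Testing a value of COL-PERI-MAX

**Definition 3** (*Test*). Given a rational target $\Phi>0$, a *$\lambda$-test* either returns a solution of value at most $\lambda\Phi$ or rejects. It may reject only if the optimum exceeds $\Phi$.

**Lemma 3.** Col-Peri-Max has a $(1+\delta)^7$-test running in time $F(\delta)\,n\log n$.

*Proof.* Let $T=\Phi/2$. Rectangle $n$ always has height at least $a_n$ and half-perimeter at least $2\sqrt{a_n}$, so we reject if $a_n>\min(T,T^2/4)$. If the one-layer solution has value at most $(1+\delta)\Phi$, we return it.

Otherwise, let $T'=(1+3\delta)T$. Form the window instance with $x_i=a_i$, $\alpha=\delta T$, $\beta=2T$, no optional items, and
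$$[\ell_i,u_i]=\{h\ge\delta T:\ h+a_i/h\le T'\}.$$
These intervals are nested and contain $T'/2$. Apply Lemma 2 with $\mathcal T=\{0\}$, and reject if it finds no packing. Changing $h$ by a factor of at most $\lambda$ multiplies $h+a_i/h$ by at most $\lambda$. A packing found in this way therefore has value at most $2(1+\delta)^4T'\le(1+\delta)^7\Phi$.

To justify rejection, suppose that a solution of value at most $\Phi$ exists. Merging layers never increases the length of a rectangle. Hence $L_2>\delta T$, as otherwise the one-layer solution would have been returned.

Apply grouping with $b=\delta T$ to the layers of height less than $\delta T$, and merge each group. Merge the remainder into any other layer, which exists because $L_2>\delta T$. Every height is now at least $\delta T$, and each rectangle has gained at most $3\delta T$ in height. The result is a 1-feasible packing, so the test does not reject. ∎

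### 3.3 Testing a value of COL-ASPECT-RATIO

Fix a target $\Phi\ge1$ and use the sizes $x_i=\Phi a_i$. A layer $S$ has height $x(S)/\Phi$. All its aspect ratios are at most $\Phi$ exactly when
$$\sqrt{x_i}\le x(S)\le\Phi\sqrt{x_i}\qquad(i\in S).\tag{4}$$
If both inequalities hold up to a factor $\lambda$, the aspect ratios are at most $\lambda^2\Phi$. Call $S$ *nearly valid* if
$$(1-\delta)\sqrt{x_i}\le x(S)\le(1+\delta)\Phi\sqrt{x_i}\qquad(i\in S).$$

An item is *small* if $x_i\le\delta^2$, and *huge* if $x_i\ge1/\delta$. Let $1,\dots,n'$ be the items that are not huge. Let $Z=x_{n'+1}$ if $n'<n$, and $Z=\infty$ otherwise. Define a window instance on $1,\dots,n'$ as follows:

- $\alpha=\delta/2$ and $\beta=4/\delta$;
- $\ell_i=\max\{\alpha,(1-\delta)\sqrt{x_i}\}$ and $u_i=\min\{\beta,(1+\delta)\Phi\sqrt{x_i}\}$; and
- item $i$ is optional if $\Phi\sqrt{x_i}\ge Z$.

Finally, call $t\in\{0,\dots,n'\}$ *reachable* if $\{1,\dots,t\}$ can be partitioned into nearly valid layers of consecutive indices. In particular, 0 is reachable.

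**Lemma 4.** If the optimum is at most $\Phi$, then $\{t+1,\dots,n'\}$ has a 1-feasible packing for some reachable $t$.

*Proof.* Start from a solution satisfying (4). Suppose that a layer has no huge item and has load at least $3/\delta$. Split it by grouping with $b=1/\delta$, and add the remainder to one group. The new loads lie in $[1/\delta,3/\delta)$. Condition (4) is preserved, because the loads have decreased and $\sqrt{x_i}<1/\delta$. We may thus assume that all layers without huge items have load less than $3/\delta$.

Number the layers so that their loads satisfy $X_1\le\dots\le X_m$. Let $q_k$ be the total size of the small items in layer $k$. Remove all small items and redistribute them by sweeping, in order of index, with quotas $q_k$. Write $P_i=x_1+\dots+x_i$ and $Q_k=q_1+\dots+q_k$. A small item $i$ occupies $[P_{i-1},P_i)$, and $I_k=[Q_{k-1},Q_k)$.

We claim that every small item $i$ meeting $I_k$ satisfies
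$$\sqrt{x_i}\le X_k\le\Phi\sqrt{x_i}.\tag{5}$$
There are two cases to exclude.

- If $\sqrt{x_i}>X_k$, then by (4) all items originally in layers $1,\dots,k$ have index less than $i$. Hence $Q_k\le P_{i-1}$.
- If $\Phi\sqrt{x_i}<X_k$, then by (4) the items $1,\dots,i$ were all in layers $1,\dots,k-1$. Hence $P_i\le Q_{k-1}$.

In both cases item $i$ misses $I_k$, which proves the claim.

By (5), a small item meeting $I_k$ has size $x_i\le\delta\sqrt{x_i}\le\delta X_k$. The new load of layer $k$ therefore lies between $(1-\delta)X_k$ and $(1+\delta)X_k$. All its items, moved or not, satisfy (5), so the layer is nearly valid.

A layer with $X_k\le\delta$ contains only small items, by (4). These layers come first in the sweep, so they now partition a prefix $\{1,\dots,t\}$ into consecutive blocks. Thus $t$ is reachable.

The other layers without huge items have loads in $[(1-\delta)\delta,\,3(1+\delta)/\delta]\subseteq[\alpha,\beta]$, so they respect the windows. Any item $i\in\{t+1,\dots,n'\}$ that they do not cover shares a layer $k$ with a huge item. Then $\Phi\sqrt{x_i}\ge X_k\ge Z$ by (5), and $i$ is optional. These layers form the required packing. ∎

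**Lemma 5.** Col-Aspect-Ratio has a $(1+\delta)^{12}$-test running in time $F(\delta)\,n\log n$.

*Proof.* Reject if $\Phi<1$ or $x_n>\Phi^2$, since (4) then cannot hold for item $n$. An index $t\ge1$ is reachable exactly when some reachable $s<t$ satisfies
$$P_s\le P_t-(1-\delta)\sqrt{x_t}\qquad\text{and}\qquad P_s+(1+\delta)\Phi\sqrt{x_{s+1}}\ge P_t.$$
The first condition selects an initial range of indices $s$, found by binary search. The second can be checked by storing the prefix maxima of its left side over reachable $s$. The set $\mathcal T$ of reachable indices is thus computed in $O(n\log n)$ time, together with a predecessor for each.

Apply Lemma 2 to $\mathcal T$. If it finds no packing, reject, as Lemma 4 permits. Otherwise, take the packing of $\{t+1,\dots,n'\}$ and the nearly valid partition of $\{1,\dots,t\}$. If items remain, then $Z$ is finite, and each remaining item is huge or optional. Place them as follows.

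- Each item with $x_i\ge1$ forms its own layer. Condition (4) holds because $1\le x_i\le\Phi^2$.
- The other items are grouped with $b=1$. Each group satisfies (4), since $\sqrt{x_i}<1\le x(S)<2\le Z\le\Phi\sqrt{x_i}$.
- The remainder joins item $n'+1$. This layer has load in $[Z,Z+1]\subseteq[Z,(1+\delta)Z]$, and its items satisfy $\sqrt{x_i}\le Z\le\Phi\sqrt{x_i}$. It is therefore nearly valid.

Every layer satisfies (4) up to the factor $(1+\delta)^4/(1-\delta)\le(1+\delta)^6$. The solution has value at most $(1+\delta)^{12}\Phi$. ∎

### 3.4 Binary search

**Theorem 1.** For every $\varepsilon\in(0,1/2]$, Col-Peri-Max and Col-Aspect-Ratio can be approximated within a factor $1+\varepsilon$ by a deterministic algorithm using $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\,n\log^2N$ arithmetic operations.

*Proof.* Choose $\delta=\Theta(\varepsilon)$ with $\delta\le\varepsilon/26$. The optimum is at least $\Phi^{\rm low}$, where $\Phi^{\rm low}=2a_n$ for Col-Peri-Max and $\Phi^{\rm low}=1$ for Col-Aspect-Ratio. The one-layer solution has value at most $2^{O(N)}\Phi^{\rm low}$. Hence, for a known $J=O(N/\delta)$, the last of the targets $\Phi^{\rm low}(1+\delta)^j$, $0\le j\le J$, is accepted by the test.

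If the first target is accepted, return its solution. Otherwise, bisect between a rejected index and a larger accepted index until they are adjacent. This does not require the test to be monotone. The optimum exceeds the rejected target, so the solution for the accepted one is within a factor $(1+\delta)^{13}\le1+\varepsilon$ of optimal. There are $O(\log(N/\delta))$ tests, and each target is computed by repeated squaring. ∎

## 4 Strong NP-hardness and limits of approximation

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001). We first reduce 3-SAT to a partition problem with small numbers and small groups, and then encode that problem by rectangles.

### 4.1 A partition problem with small numbers

The next lemma is a variant, with an explicit subpolynomial loss, of the reduction of Chen et al. (2018). The use of large numbers that leave prescribed gaps, and of chains of intermediate items, is theirs. The proof also uses the variable copies of Tovey (1984), the graph balancing gadget of Ebenlendr et al. (2014), routing in the manner of Beneš (1965), and a convexity argument as in Behrend (1946).

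**Lemma 6.** From a 3-SAT formula with $\nu\ge2$ clauses, one can compute in polynomial time integers $m,K$ and at most $6m$ integers $c_j\in[1,K]$, with $\sum_jc_j=mK$ and $\nu\le K\le\nu\,2^{O(\sqrt{\log\nu})}$, such that:

- if the formula is satisfiable, the $c_j$ can be partitioned into $m$ groups of sum $K$, each with at most six members;
- otherwise, they cannot be partitioned into $m$ groups of sum $K$, whatever the cardinalities.

*Proof.* **A charging problem.** Give each occurrence of a variable its own copy, and link the copies of a repeated variable by a cycle of implications. The new formula has $\nu'\in[\nu,3\nu]$ variables and at most $2\nu'$ clauses, and each literal occurs at most twice. Build a graph $G$ with:

- a vertex of capacity 2 for each literal, and an edge of weight 2 between complementary literals;
- a vertex of capacity $|C|-1$ for each clause $C$, joined to its literals by edges of weight 1.

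Degrees are at most 3. The total capacity minus the total weight equals $2\nu'$ minus the number of clauses. Call this number $U$, and note that $U\ge0$.

A *valid charging* assigns each edge to one of its ends so that the weight charged to a vertex is at most its capacity. One exists exactly when the formula is satisfiable. Given a satisfying assignment, charge each edge of weight 2 to its false literal, one edge of each clause to a true literal, and the other edges to their clauses. Conversely, declare a literal false if its edge of weight 2 is charged to it. Each clause must charge an edge to a literal, and that literal is true.

Subdividing an edge of weight $\omega$ into edges of weight $\omega$, with new vertices of capacity $\omega$, preserves $U$ and the existence of a valid charging. In one direction, charge all pieces toward the chosen end. In the other, each new vertex absorbs at most one piece, so some piece is charged to an original end.

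**Addresses.** Let $d\ge2$ be least with $2^{d(d-1)}\ge|V(G)|$, and let $q=2^d$. Then $d=O(\sqrt{\log\nu})$ and $q^d\le2^{3d}|V(G)|$. Give all edge ends distinct addresses in $\{0,\dots,q-1\}^d$, so that ends at the same vertex differ only in the first coordinate. Orient the edges arbitrarily. Choose a permutation $\pi$ of all addresses that maps the tail address of each edge to its head address.

We can write $\pi=\pi_{2d-1}\circ\dots\circ\pi_1$, where each permutation $\pi_j$ changes only one fixed coordinate. This follows by induction on the dimension, dimension 1 being trivial. For each address $z$, join $(z_2,\dots,z_d)$ on the left to $(\pi(z)_2,\dots,\pi(z)_d)$ on the right. The resulting bipartite multigraph is $q$-regular, so it splits into $q$ perfect matchings, numbered $0,\dots,q-1$. First replace $z_1$ by the number of the matching containing the edge of $z$. Then realize all the matchings simultaneously on the other coordinates, by induction. Finally, set the first coordinate to $\pi(z)_1$.

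Subdivide each edge into $e_0,\dots,e_{2d-1}$, from tail to head. Call the resulting graph $G'$, and let $m$ be its number of vertices. Let $z(e_0)$ be the tail address and $z(e_j)=\pi_j(z(e_{j-1}))$. An edge of $G'$ is determined by its *position* $j$ and its address.

The *active coordinate* of an original vertex is the first coordinate. That of the vertex between $e_{j-1}$ and $e_j$ is the coordinate changed by $\pi_j$. At any vertex, the addresses of the incident edges agree outside the active coordinate.

**Labels.** Give each edge $e$ of $G'$ a *tag* $\tau(e)\in\{1,\dots,Q\}$, where $Q=2dq^2$. The tag encodes the position of $e$ and the entries of $z(e)$ in the active coordinates of its tail and head. These two coordinates depend only on the position.

The *label* $\xi(e)$ is the mixed-radix integer with digits
$$1,\ \tau(e),\ \tau(e)^2,\ \tau(e)^3,\ z_1(e),\dots,z_d(e),$$
most significant first. The digits after the first have radices $3Q+1,\,3Q^2+1,\,3Q^3+1,\,3q,\dots,3q$, so adding three labels produces no carry. The leading digit has place value $B$, with $\nu\le B=O(Q^63^dq^d)\le\nu\,2^{O(\sqrt{\log\nu})}$. For each vertex $v$, let $\sigma_v=\sum_{e\ni v}\xi(e)<4B$.

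*Claim.* Suppose that two copies of every edge are distributed among the vertices, and that the labels received by each $v$ sum to $\sigma_v$. Then each vertex receives exactly one copy of each incident edge, and nothing else.

Since labels are at least $B$, a vertex $v$ receives at most three copies, and the sums agree digit by digit. It therefore receives $\deg(v)$ copies, whose tags have the same first three power sums as the tags of the incident edges. By Newton's identities, the two multisets of tags coincide. Pair the received copies with incident edges of the same tag. Paired edges have the same position and the same entry in the active coordinate of $v$.

Fix a coordinate $c$, and compare the sum of $z_c^2$ over the copies received by $v$ with the same sum over its incident edges. If $c$ is active at $v$, the sums are equal. Otherwise, the incident entries have a common value, which is also the mean of the received entries. The received sum of squares is then at least as large, with equality only if every received entry has that value. Over all vertices, both totals are $2\sum_ez_c(e)^2$, so equality holds everywhere. Paired edges thus have the same position and address, which proves the claim.

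**The numbers.** Let $K=25B$. Write $b_v\le2$ for the capacities and $\omega_e$ for the weights of $G'$. The list $(c_j)$ consists of:

- a *light* number $3\xi(e)$ and a *heavy* number $3\xi(e)+\omega_e$ for each edge $e$;
- the number $K-3\sigma_v-b_v>K/2$ for each vertex $v$; and
- $U$ copies of the number 1.

There are at most $3m+m+2m$ numbers, all in $[1,K]$. Their sum is $mK$, since $\sum_v\sigma_v=2\sum_e\xi(e)$.

Given a valid charging, form a group for each vertex $v$. It contains the number of $v$, the heavy numbers of the edges charged to $v$, and the light numbers of the other incident edges. Add one copy of 1 for each unit of unused capacity. Each group has sum $K$ and at most six members, and all numbers are used.

Conversely, consider a partition into $m$ groups of sum $K$. Each group contains the number of exactly one vertex $v$. If the edge numbers in this group have labels summing to $\sigma'_v$, then $3\sigma'_v\le3\sigma_v+b_v$, and so $\sigma'_v\le\sigma_v$. Summing over $v$ forces equality. By the claim, the heavy number of each edge lies in the group of one of its ends. Charge the edge to that end. The group sums show that the charge at $v$ is at most $b_v$. ∎

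In the next two subsections, $m$, $K$ and $(c_j)$ come from Lemma 6. We call the instance True if the formula is satisfiable, and False otherwise.

### 4.2 Hardness of COL-PERI-MAX

**Theorem 2.** Col-Peri-Max is strongly NP-hard, and has no fully polynomial approximation scheme unless P = NP. Both statements hold for square regions.

*Proof.* Consider the following instance:

- a square region of side $L=m+\frac12$;
- $m^2$ rectangles of area 1 and $m$ *fillers* of area $L/(2m)>\frac12$; and
- a rectangle of area $c_j/(2K)$ for each $j$.

The areas sum to $m^2+L/2+m/2=L^2$.

If the instance is True, form $m$ layers of height 1, each containing $m$ unit rectangles and one group of sum $K$. The fillers form a last layer of height $\frac12$, in which their length is $L/m\le\frac32$. All perimeters are at most 4.

Now let the instance be False, and suppose that all unit rectangles lie in layers of height 1. There are at most $m$ such layers, and each holds at most $m$ unit rectangles, so both bounds are attained. Each of these layers has area $\frac12$ left, which is too little for a filler. They therefore partition the $c_j$ into groups of sum $K$, a contradiction.

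Hence some unit rectangle lies in a layer of height $h\ne1$. All areas and $L$ are multiples of $1/(4mK)$, so $|h-1|\ge1/(4mKL)$. As $h\le L$, the perimeter of this rectangle is
$$4+\frac{2(h-1)^2}h\ge4+\frac1{8m^2K^2L^3}.$$

Multiplying all lengths by $4mK$ makes the data and the threshold polynomially bounded integers, which proves strong NP-hardness. The relative gap is at least the inverse of a polynomial, so a fully polynomial scheme would decide 3-SAT in polynomial time. ∎

The ETH bound requires a larger gap, which a non-square region provides.

**Lemma 7.** One can construct in polynomial time a Col-Peri-Max instance whose optimum is at most $\frac{43}{30}$ in the True case, and greater than $\frac{43}{30}\left(1+\frac1{40K}\right)$ in the False case.

*Proof.* Let $L_1=1$ and $L_2=3m/5$. Take $m$ *anchors* of area $\frac12$, and a rectangle of area $c_j/(10K)$ for each $j$. In a layer of height $h$, an anchor has half-perimeter $f(h)=h+1/(2h)$. We prove the stated bounds for half-perimeters; halving all lengths then gives them for perimeters.

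In the True case, put one anchor and one group in each layer. All heights are $\frac35$, and the largest half-perimeter is $f(\frac35)=\frac{43}{30}$.

In the False case, if two anchors share a layer, then $h\ge1$ and $f(h)\ge\frac32$, which suffices. Otherwise, the anchors occupy $m$ different layers. The numbers $c_j$ in one of these layers sum to at most $K-1$, so that layer has $h\le\frac35-\frac1{10K}$. Since $f'\le-\frac7{18}$ on $(0,\frac35]$,
$$f(h)\ge\frac{43}{30}+\frac7{180K}>\frac{43}{30}\left(1+\frac1{40K}\right).\qquad∎$$

### 4.3 Hardness of COL-ASPECT-RATIO

For an integer $\kappa\ge7$, let
$$\gamma=\frac1{20\kappa},\qquad\rho=1+\gamma,\qquad\theta=\rho^4-1,\qquad\eta=\frac\gamma\kappa,\qquad W=\kappa+\theta+\eta.$$
Then $4\gamma\le\theta\le5\gamma$ and $\kappa<W\le\kappa+6\gamma$. Extend the list $(c_j)$ with zeros to length $(\kappa-1)m$. The instance $\mathcal I_\kappa$ has:

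- a region of length $L_1=W/\rho$ and height $L_2=m\rho$;
- $m$ *anchors* of area $\rho^4$; and
- an *ordinary* rectangle of area $1+\eta c_j/K\in[1,1+\eta]$ for each $j$.

All areas lie in $[1,\rho^4]$, and their sum is $mW=L_1L_2$.

**Lemma 8.** The optimum of $\mathcal I_\kappa$ is at most $\rho^2$ in the True case, and greater than $\rho^2\left(1+\frac1{20\kappa^3K}\right)$ in the False case.

*Proof.* Consider a layer of total area $tW$, whose smallest and largest areas are $a_{\min}$ and $a_{\max}$. Its height is $t\rho$, so its largest aspect ratio is $\rho^2\psi$, where
$$\psi=\max\left(\frac{t^2}{a_{\min}},\ \frac{a_{\max}}{\rho^4t^2}\right).$$

In the True case, complete each group with zeros to $\kappa-1$ members and add an anchor. Every layer then has $t=1$ and $\psi=1$.

In the False case, we must find a layer with $\psi>1+\eta/(\kappa K)$. Each of the following four kinds of layer has $\psi>1+\eta$.

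- *At least $\kappa+1$ rectangles.* Then $t\ge(\kappa+1)a_{\min}/W$, and
$$\psi\ge\left(\frac{\kappa+1}{\kappa+1/2}\right)^2>1+\eta.$$
- *At most $\kappa-1$ rectangles.* Then $t\le(\kappa-1)a_{\max}/\kappa$, and
$$\psi\ge\left(\frac\kappa{(\kappa-1)\rho^4}\right)^2\ge\left(\frac{1+1/\kappa}{1+1/(4\kappa)}\right)^2>1+\eta.$$
- *Exactly $\kappa$ rectangles, all anchors.* Since $W\le\kappa\rho$, we have $t\ge\rho^3$, and $\psi\ge\rho^2>1+\eta$.
- *Exactly $\kappa$ rectangles, including two anchors and an ordinary rectangle.* The area is at least $\kappa+2\theta\ge W+3\gamma$. Hence $t\ge1+3\gamma/(\kappa+1)\ge1+2\eta$, and $\psi\ge(1+2\eta)^2/(1+\eta)>1+\eta$.

If none of these occurs, every layer has $\kappa$ rectangles and at most one anchor. There are then $m$ layers, each with exactly one anchor. In one of them the numbers $c_j$ sum to at most $K-1$, so $t\le1-\eta/(KW)$. For this layer,
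$$\psi\ge t^{-2}>1+\frac{2\eta}{KW}>1+\frac\eta{\kappa K}.\qquad∎$$

**Theorem 3.** Col-Aspect-Ratio is strongly NP-hard, and has no fully polynomial approximation scheme unless P = NP. Both statements hold for square regions.

*Proof.* Take $\mathcal I_\kappa$ with $\kappa=7m$. Make the region a square by adding the height $H=L_1-m\rho$, which lies in $(L_1/2,L_1)$. Let $p=20\kappa$ and $s=\lceil pH/L_1\rceil$, and add $ps$ *fillers* of area $L_1H/(ps)$.

When the fillers are arranged in $s$ layers of $p$, their aspect ratio is
$$\frac s{pH/L_1}\le1+\frac2p\le\rho^2.$$
The optimum in the True case is therefore still at most $\rho^2$.

A filler has area at most $(L_1/p)^2<\frac1{100}$. If a layer of height $h$ contains both a filler and a rectangle of $\mathcal I_\kappa$, then $(h^2/a_{\min})(a_{\max}/h^2)>100$, so some aspect ratio exceeds 10. If there is no such layer, the layers without fillers form a solution of $\mathcal I_\kappa$. The bound of Lemma 8 for the False case thus remains valid.

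The data and the threshold $\rho^2$ are polynomially bounded and have a polynomially bounded common denominator. Multiplying all lengths by it makes the data integral and preserves aspect ratios. The relative gap is again at least the inverse of a polynomial, and both statements follow. ∎

### 4.4 The dependence on the accuracy

**Theorem 4.** There is a constant $C$ such that, unless ETH fails, neither Col-Peri-Max nor Col-Aspect-Ratio has an approximation scheme with running time
$$2^{O\left(\varepsilon^{-1}\,2^{-C\sqrt{\log(1/\varepsilon)}}\right)}N^{O(1)}.$$
In particular, time $2^{O((1/\varepsilon)^c)}N^{O(1)}$ is excluded for every $c<1$.

*Proof.* Use Lemma 7, or Lemma 8 with $\kappa=7$. In both cases, a $(1+\varepsilon)$-approximation with $\varepsilon=1/(7000K)$ distinguishes True from False, and $N$ is polynomial in $\nu$. By Lemma 6, there is a constant $C_0$ with $\nu\le1/\varepsilon\le\nu\,2^{C_0\sqrt{\log\nu}}$. For $C=C_0+1$, the exponent in the statement is $O(\nu\,2^{-\sqrt{\log\nu}})=o(\nu)$, contradicting ETH. ∎

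## 5 COL-PERI-SUM requires $\Omega(n\log n)$ operations

Ben-Or (1983) proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $R$ connected components has depth $\Omega(\log R)-O(n)$. We apply this bound to the instances in which every rectangle can be a square.

**Theorem 5.** Every algebraic computation tree that solves Col-Peri-Sum on $n$ unsorted real areas has depth $\Omega(n\log n)$, even if only the optimal value is required.

*Proof.* For $s\in(0,\infty)^n$, take $a_i=s_i^2$, $L_1=1$ and $L_2=\sum_is_i^2$. The optimum is at least $4\sum_is_i$, with equality exactly when some solution consists of squares. Let $E$ be the set of vectors $s$ for which equality holds. A tree for Col-Peri-Sum decides membership in $E$ with $O(n)$ further operations.

The squares in a layer of $k$ squares have side $1/k$. Hence $E$ is finite, and each of its points is a connected component. Let $r$ be largest with $n_0=r(r+1)/2\le n$. Then $E$ contains every vector whose first $n_0$ entries consist of $k$ copies of $1/k$ for each $k\le r$, in any order, and whose other entries are 1. Therefore
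$$|E|\ge\frac{n_0!}{\prod_{k=1}^rk!}\ge\frac{(n_0/e)^{n_0}}{r^{n_0}}=\left(\frac{r+1}{2e}\right)^{n_0}=2^{\Omega(n\log n)},$$
and Ben-Or's bound applies. ∎

## 6 Conclusions

Col-Peri-Max and Col-Aspect-Ratio are strongly NP-hard, which answers the question of Bui et al. (2018). For every fixed accuracy, both can nevertheless be approximated with a near-linear number of arithmetic operations. Under ETH, the best possible dependence on the accuracy is $2^{(1/\varepsilon)^{1\pm o(1)}}$. For Col-Peri-Sum, the algorithm of Bui et al. is optimal among algebraic computation trees.

Some questions remain. The exponents in Theorems 1 and 4 differ by a subpolynomial factor. Theorem 4 uses elongated regions, so square regions may allow a smaller exponent, although no fully polynomial scheme exists for them unless P = NP. Finally, the constants in our schemes are large, and we have not tested whether the structure in Lemma 4 helps on instances of practical size.
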